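# The Complexity of Safety Synthesis for Linear Networks under Approximate Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of safety synthesis for discrete-time networks of linear components whose input sets and safe sets are boxes. The safe sets lie in the unit cube, and every state is read through a link with bounded mismatch. The task is to accept if a centralized controller tolerates an additional mismatch $\eta$, and to reject if no controller tolerates the given mismatch. This problem is convex, and without mismatch it is a linear program. We prove that it is nevertheless polynomial-time equivalent to solving arbitrary Boolean games of horizon $1/\eta$, up to factors polynomial in the input length. It is coNP-complete for every sufficiently small fixed $\eta$. It is PSPACE-complete when $1/\eta$ is given in unary, even for cascades, and EXPTIME-complete when $\eta$ is given in binary, even for a bounded number of scalar components. The lower bounds hold for acyclic networks with nonnegative coupling of any fixed strength $\gamma\in(0,1/2]$. Unless PSPACE $\subseteq$ P/poly, some cascades that are safe with an inverse-polynomial margin have no digital controller of polynomial size. The main tool is a realization of interactive proofs by linear dynamics.

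## 1. Introduction

Compositional synthesis aims to design a controller for a network at a cost governed by its components rather than by their product. Saoud, Jagtap, Zamani and Girard [SJZG20] introduced for this purpose the *approximate composition* $S_M$, in which the internal input of component $i$ may differ from the outputs of its neighbors by a tolerance $\mu_i$. The precision of local abstractions is then absorbed by enlarging $M=(\mu_1,\dots,\mu_N)$. Their bottom-up procedure prunes each component separately, but ends with a safety game on a product of exponential size.

One would like to remove this last step while losing no more than a prescribed accuracy $\eta$ in the composition parameter. The most promising case is that of linear components with box constraints. It involves no discrete decision, and its maximal controlled invariant set is convex.

This paper settles that case, in three parts. First, we show that convexity limits the relevant horizon to $O(1/\eta)$ in every dimension. Conversely, every Boolean game of horizon $H$ can be realized by a linear cascade with $1/\eta$ at most $H$ times a polynomial (Theorem 6.1). Second, we obtain the following classification for safe sets in the unit cube (Theorem 6.2).

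| Accuracy | Sufficiently large fixed dimension | Unrestricted dimension |
|---|---|---|
| small fixed $\eta$ | in P | coNP-complete |
| $1/\eta$ in unary | in P | PSPACE-complete |
| $\eta$ in binary | EXPTIME-complete | EXPTIME-complete |

Third, we show that offline computation does not remove the difficulty: for some robustly safe cascades, every safety controller must solve a PSPACE-complete problem while it runs (Theorem 6.4).

**Related works:** The fixed-point description of controlled invariant sets goes back to [Ber72]; see also [BM15]. Terminating approximations for linear systems are given in [RT17]. Convex programs giving sufficient conditions for networks appear in [SB18, GSB20]. Recent results show that invariance of a given product set can be checked locally [CBR+26], and give approximately complete abstractions of monotone systems with lower-closed specifications [SMM+26].

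On the negative side, adjustable robust linear programming is NP-hard [BGGN04]. Zonotope containment is coNP-complete [KA21], and its approximability is studied in [KSA24]. These results concern one disturbance followed by one response. Finite alternations of linear choices are studied as quantified linear programs in [Sub07], and number-theoretic obstacles to exact reachability in [FOP+19]. We know of no published PSPACE or EXPTIME lower bound for convex safety with a margin.

We borrow several ideas. Lemma 5.2 is the layer-by-layer sum-check protocol of [GKR15], which builds on [LFKN92, Sha92]; we include its proof to track its length. We view protocols as games against nature [Pap85], and replace expectations by adversarial betting as in [SV01]. Testing equality of words through a linearly updated square is familiar from probabilistic automata [BC03].

Compared with the hardness results above, ours have three distinguishing features:

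- They reach PSPACE and EXPTIME and come with matching upper bounds.
- They hold with an explicit robustness margin.
- They hold for acyclic, monotone, contracting networks of bounded degree, so small-gain conditions do not avoid them.

## 2. Linear Networks and Approximate Composition

**Notations:** We write $\|\cdot\|$ for the infinity norm and $\mathbb B$ for its closed unit ball. Sums of sets are Minkowski sums. A *box* is a product of nonempty compact intervals with rational endpoints, possibly single points. The vector $M+\sigma$ is obtained by adding $\sigma$ to every entry of $M$. The bit length of an object $\mathcal P$ is $|\mathcal P|$.

**Definition 2.1.** A *linear network* consists of a directed graph on $\{1,\dots,N\}$, with in-neighborhoods $\mathcal N(i)$, and components
$$x_i^+=E_iv_i+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in U_i,\quad v_i\in\prod_{j\in\mathcal N(i)}\mathbb R^{n_j}.$$
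The matrices are rational, $U_i$ is a box, and component $i$ has a safe box $\mathfrak S_i\subseteq[-1,1]^{n_i}$. A component that uses its own state does so through a self-loop. We put $U=\prod U_i$ and $\mathfrak S=\prod\mathfrak S_i$.

For $M\ge0$, the approximate composition $S_M$ of [SJZG20] lets $v_i$ be any vector within distance $\mu_i$ of $(x_j)_{j\in\mathcal N(i)}$. Its successor sets are
$$\Delta_M(x,u)=Ax+Bu+EW_M,$$
where $A$ is the matrix of the exact interconnection, $B$ and $E$ are block diagonal, and $W_M=\prod_i\mu_i\mathbb B$. Directly from the definition,
$$\|x-\tilde x\|\le\sigma\ \Longrightarrow\ \Delta_M(x,u)\subseteq\Delta_{M+\sigma}(\tilde x,u),\tag{2.1}$$
and, for convex weights $\lambda_t$,
$$\Delta_M\Big(\sum_t\lambda_tx_t,\sum_t\lambda_tu_t\Big)\subseteq\sum_t\lambda_t\Delta_M(x_t,u_t).\tag{2.2}$$

We call $S_M$ *safe* if it has a nonempty *controlled invariant* set $K\subseteq\mathfrak S$, meaning that each $x\in K$ has an input $u\in U$ with $\Delta_M(x,u)\subseteq K$. Allowing memory gives the same notion, since the states reachable under a safe strategy form such a set.

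**Definition 2.2.** An instance $\mathcal P$ of SAFE consists of a linear network, a rational $M\ge0$ and a rational $\eta\in(0,1]$. The answer must be *yes* if $S_{M+\eta}$ is safe and *no* if $S_M$ is not safe. Otherwise either answer is allowed.

Any sound method that succeeds whenever a margin $\eta$ is available solves SAFE. Membership in a complexity class means that some language in the class gives admissible answers. Our reductions produce only instances whose answer is prescribed, and decreasing $\eta$ preserves such an answer.

Fix a rational $\gamma\in(0,1/2]$. Our lower bounds use the following networks.

**Definition 2.3.** A network is *tame* if:

- its components are scalar, with $B_i=1$;
- each row $E_i$ is nonnegative and has sum at most $\gamma$;
- its graph is acyclic, has no directed path of more than four edges, and has degrees bounded by an absolute constant.

It is a *cascade* if its components can be grouped into a sequence of blocks, of size bounded by an absolute constant, so that each edge stays in a block or enters the next one.

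**Definition 2.4.** A *Boolean game* $\mathcal G$ consists of circuits $f_0,f_1:\{0,1\}^k\to\{0,1\}^k$, a position $x_0$, and a horizon $H\ge1$. Let $V_0(x)$ be the first bit of $x$, and put
$$V_{h+1}(x)=1-V_h(f_0(x))\,V_h(f_1(x)).$$
The *outcome* is $V_H(x_0)$. In $|\mathcal G|$, the horizon is written in binary.

Two levels of this recursion form an OR of ANDs. Hence an alternating computation with space $L$ (including the input) and time $T$ yields a Boolean game of size $\mathrm{poly}(L,\log T)$ and horizon $O(T)$. To obtain it, make the choices binary and strictly alternating, repeat halting configurations, and record acceptance in the first bit. By [CKS81], computing the outcome is PSPACE-complete for unary $H$ and EXPTIME-complete for binary $H$.

## 3. Finite-Horizon Results

All our upper bounds for $M\ne0$ rest on the following averaging argument.

**Lemma 3.1.** Let $\rho\ge0$ and $\rho+2/T\le\sigma$, and let $K_0,\dots,K_T\subseteq\mathfrak S$ be nonempty. Suppose that for each $t\ge1$ and $x\in K_t$ there is $u\in U$ with
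$$\Delta_{M+\sigma}(x,u)\subseteq\mathfrak S\cap(K_{t-1}+\rho\mathbb B).$$
Then $S_M$ is safe.

*Proof.* Put
$$K=\mathfrak S\cap\Big(\tfrac1T(K_0+\dots+K_{T-1})+\rho\mathbb B\Big).$$
This set is nonempty because $\mathfrak S$ is convex. Let $x\in K$ be within $\rho$ of $\frac1T\sum_{t<T}x_t$, where $x_t\in K_t$. Choose any $x_T\in K_T$ and put $\tilde x=\frac1T\sum_{t=1}^Tx_t$. Since $\mathfrak S$ has diameter at most $2$, we have $\|x-\tilde x\|\le\rho+2/T\le\sigma$.

Let $u$ be the average of the inputs $u_1,\dots,u_T$ provided for $x_1,\dots,x_T$. By (2.1) and (2.2),
$$\Delta_M(x,u)\subseteq\Delta_{M+\sigma}(\tilde x,u)\subseteq\tfrac1T\sum_{t=1}^T\Delta_{M+\sigma}(x_t,u_t)\subseteq K.\qquad\square$$

**Example 3.2.** The order of the horizon is sharp. Take one component $x^+=v+\eta$ with a self-loop, $M=0$ and $\mathfrak S=[-1,1]$. Then $S_0$ is not safe, although $S_\eta$ stays in $\mathfrak S$ for $\lfloor1/\eta\rfloor$ steps from $x=-1$.

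**Proposition 3.3.** SAFE is solved by an alternating machine in space $\mathrm{poly}(|\mathcal P|)$ and time $\mathrm{poly}(|\mathcal P|)/\eta$. For fixed total state dimension, it is solved deterministically in time $\mathrm{poly}(|\mathcal P|,1/\eta)$.

*Proof.* Put $M'=M+\eta/2$, $\rho=\eta/6$ and $T=\lceil6/\eta\rceil$. Divide each side of $\mathfrak S$ into $\lceil2/\rho\rceil$ equal parts, and let $G$ be the resulting grid. Consider the following game. The controller chooses an initial $g\in G$. In each of $T$ rounds it must name $h\in G$ for which some $u\in U$ satisfies
$$\Delta_{M'}(g,u)\subseteq\mathfrak S,\qquad\|Ag+Bu-h\|\le\rho.$$
The opponent then chooses the next grid point in $h+EW_{M'}+2\rho\mathbb B$. Linear programming checks both kinds of move, so the winner can be found within the stated resources. We answer yes if the controller survives.

Suppose $K\neq\emptyset$ is controlled invariant for $S_{M+\eta}$. The controller keeps $g$ within $3\rho=\eta/2$ of $K$. Indeed, (2.1) then provides $u$ with $\Delta_{M'}(g,u)\subseteq K$. Since $Ag+Bu\in\mathfrak S$, there is a corresponding move $h$. Every reply lies within $3\rho$ of $\Delta_{M'}(g,u)$, and hence of $K$.

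Conversely, suppose the controller survives. Let $K_t$ be the set of grid points from which it can survive $t$ rounds. For $g\in K_t$ with $t\ge1$, take a winning move and its witness $u$. Each point of $\Delta_{M'}(g,u)$ lies in $\mathfrak S$, so it is within $\rho$ of a grid point. That grid point is a legal reply and therefore belongs to $K_{t-1}$. Lemma 3.1, with $\sigma=\eta/2$, shows that $S_M$ is safe. $\square$

**Proposition 3.4.** If $S_M$ is not safe, there is a certificate that $S_{M+\eta}$ is not safe whose size and verification time are $|\mathcal P|^{O(1/\eta)}$.

*Proof.* Put $T=\lceil2/\eta\rceil$, and consider the tree of words $\omega$ of length at most $T$ over the vertices of $W_{M+\eta}$. To a subtree containing the root, associate a linear program. Its unknowns are $x_\emptyset$ and the inputs $u_\omega\in U$ for $|\omega|<T$. It requires $x_\omega\in\mathfrak S$ at every node, where $x_{\omega w}=Ax_\omega+Bu_\omega+Ew$.

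If $S_{M+\eta}$ is safe, all these programs are feasible. An infeasible subtree is therefore a certificate. If the full tree is feasible, then by (2.2) the sets $K_t=\mathrm{conv}\{x_\omega:|\omega|=T-t\}$ satisfy Lemma 3.1 with $\rho=0$ and $\sigma=\eta$. Under our hypothesis, the full tree is thus infeasible.

We prune it level by level. Let $d=\dim x+\dim u$. Suppose an infeasible subtree has $m_t$ nodes of depth at most $t$ and is complete below depth $t$. These nodes carry at most $dm_t$ scalar unknowns. For a node $\omega$ of depth $t+1$, let $F_\omega$ be the set of values of these unknowns that satisfy the constraints up to depth $t$ and extend to a solution on the subtree rooted at $\omega$.

The sets $F_\omega$ are convex. Their intersection is empty, because different subtrees have disjoint further unknowns. By Helly's theorem, at most $dm_t+1$ of them have empty intersection, and we keep only the corresponding subtrees. Thus $m_{t+1}\le(d+2)m_t$, and the final tree has at most $(d+2)^T$ nodes. $\square$

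## 4. Constraint Games and Their Realization by Networks

It is convenient to construct hard instances in an intermediate form.

**Definition 4.1.** A *constraint game* has variables $y=(w,z)$, each ranging over $[0,1]$, and finitely many rational affine inequalities in $(y,y')$, each satisfiable on the cube. A play starts from a vector $y(0)$. In round $t\ge1$, the opponent chooses a Boolean vector $w(t)$, and then the controller chooses $z(t)$. The inequalities are evaluated at $(y,y')=(y(t-1),y(t))$.

The game is *$\tau$-winnable* if, for some $y(0)$, the controller has a strategy under which no inequality is ever violated by more than $\tau$. Such a strategy is *$\tau$-winning*.

The game has *width* $D\ge2$ if each variable occurs in at most $D$ inequalities, and the absolute values of the variable coefficients in each inequality sum to at most $D$ and include at most $D$ nonzero terms. It is *banded* if, in addition, the variables can be placed at integer positions, at most $D$ per position, so that those in any one inequality are at most $D$ apart.

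**Lemma 4.2.** Let $D$ be an absolute constant. From a constraint game of width $D$ and a rational $\tau\in(0,1]$, one can construct in polynomial time a tame network and a vector $M$ such that, for $\eta=\gamma^4\tau/(D(D+1))$,
$$\text{$0$-winnable}\ \Longrightarrow\ S_{M+\eta}\text{ safe}\ \Longrightarrow\ S_M\text{ safe}\ \Longrightarrow\ \text{$\tau$-winnable}.$$
The number of components is linear in the number of variables. If the game is banded, the network is a cascade.

*Proof.* We first remove negative coefficients. For each variable $y_i$, add a controller variable $\bar y_i$ and the equation $y_i'+\bar y_i'=1$. Write each inequality as an upper bound, and replace each negative term $-ay_i$ by $a\bar y_i-a$, and likewise for primed terms. Every constraint now has the form
$$\Lambda(y,y')=\sum_i(a_iy_i+a_i'y_i')\in I_\Lambda,$$
with nonnegative coefficients of sum at most $D$ and a nonempty interval $I_\Lambda\subseteq[0,D]$. This change preserves $0$-winnability. Put $\tau'=\tau/(D+1)$. A play that violates the new constraints by at most $\tau'$ violates the old ones by at most $\tau$ from its second round on.

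The network has the following components. Each state in the third column is read through a link, and constants are fixed external inputs.

| For each | State | Next value | Nominal value at time $t$ |
|---|---|---|---|
| opponent variable | $\xi_i^{(0)}$ | $0$ | $0$ |
| opponent variable | $\xi_i^{(1)}$ | $\gamma\xi_i^{(0)}+\gamma/2$ | $\gamma y_i(t+1)$ |
| opponent variable | $\xi_i^{(2)}$ | $\gamma\xi_i^{(1)}$ | $\gamma^2y_i(t)$ |
| controller variable | $\xi_i^{(2)}$ | $u_i\in[0,\gamma^2]$ | $\gamma^2y_i(t)$ |
| variable | $\xi_i^{(3)}$ | $\gamma\xi_i^{(2)}$ | $\gamma^3y_i(t-1)$ |
| constraint | $\xi_\Lambda^{(4)}$ | $\frac\gamma D\sum_i(a_i\xi_i^{(3)}+\gamma a_i'\xi_i^{(2)})$ | $\frac{\gamma^4}D\Lambda(y(t-2),y(t-1))$ |

The mismatch is $1/2$ for the components $\xi_i^{(1)}$ and $0$ for the others. The safe interval of $\xi_\Lambda^{(4)}$ is $\frac{\gamma^4}DI_\Lambda+[-\eta,\eta]$, and all other safe intervals are $[-1,1]$. The network is tame. For a banded game, group $D$ consecutive positions into a block and place each constraint with its rightmost variable. This gives a cascade.

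Suppose the game is $0$-winnable, and let $R$ be the set of vectors occurring under a winning strategy. For each $y\in R$ and Boolean $w'$, there is a feasible response $z'$ with $(w',z')\in R$. The set $\mathrm{conv}\,R$ has the same property for *every* $w'$ in the cube. Indeed, write $y=\sum\lambda_py_p$ and $w'=\sum\nu_qw_q$, and average the responses with weights $\lambda_p\nu_q$.

Start $S_{M+\eta}$ at the nominal values of a winning play. At time $t$, define $w(t+1)$ as the projection of $\xi^{(1)}(t)/\gamma$ onto the cube, choose a response $z(t+1)$ as above, and apply the input $\gamma^2z(t+1)$. Every state remains within $\eta$ of its nominal value. This is immediate for $\xi^{(1)}$ and for components without neighbors. For the others, the next error is at most $\gamma(\eta+\eta)\le\eta$. Hence $S_{M+\eta}$ is safe, and so is $S_M$.

Finally, fix a safe strategy for $S_M$ and its initial state. After one step, $\xi^{(0)}=0$. For $t\ge2$, the mismatch can therefore set $\xi^{(1)}(t)=\gamma w(t+1)$ for any Boolean $w(t+1)$. It does so after the input determining $z(t)$ is chosen, and before the input determining $z(t+1)$ is chosen. This is the order of play in the game. From time $5$ on, all states equal their nominal values. Safety then bounds the violation on $(y(t-1),y(t))$ by $D\eta/\gamma^4=\tau'$ for all $t\ge4$. Starting from $y(4)$, we obtain a $\tau$-winning strategy for the original game. $\square$

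## 5. Interactive Proofs as Constraint Games

Convex constraints cannot force the controller to choose between two Boolean moves, since it may average them. They can force it to split a number into two numbers with a given mean, and this simulates a coin toss. We therefore first replace one player of a Boolean game by chance.

### 5.1. Protocols

**Definition 5.1.** A *protocol of length $J\ge1$* has a finite set of configurations, an initial configuration $C_0$, and a map $\mathrm{next}(C,c,b)$, where $c$ and $b$ are bits. Some configurations are accepting and some are rejecting. These two classes are disjoint and closed under $\mathrm{next}$, and every sequence of $J$ steps from $C_0$ ends in one of them.

Set $\mathrm{val}=1$ on accepting configurations and $\mathrm{val}=0$ on rejecting ones. Extend it to all reachable configurations by
$$\mathrm{val}_c(C)=\max_b\mathrm{val}(\mathrm{next}(C,c,b)),\qquad\mathrm{val}(C)=\tfrac12\big(\mathrm{val}_0(C)+\mathrm{val}_1(C)\big).$$

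Thus $\mathrm{val}(C_0)$ is the largest acceptance probability when $c$ is a fair coin and a prover chooses $b$ knowing all coins so far. A *machine protocol* is given by a fixed one-tape Turing machine on $L$ cells, whose transitions may depend on $(c,b)$ and which halts on its last cell. The content of a cell includes the machine's state if the head is there. Each new cell content is then a function of three adjacent old contents and $(c,b)$.

**Lemma 5.2** (after [GKR15]). There is a machine which, given a Boolean game $\mathcal G$ and a bit $\sigma$, defines a protocol with $L=\mathrm{poly}(|\mathcal G|)$ and $J=H\,\mathrm{poly}(|\mathcal G|)$. Its value is $1$ if $\sigma$ is the outcome of $\mathcal G$, and at most $1/8$ otherwise.

*Proof.* Take a NAND circuit computing both $f_0$ and $f_1$, with $\ell$ wires including its $k$ inputs. Let $\pi,\pi_0,\pi_1$ be the coordinate projections onto its input and its two outputs. Work in $\mathbb F=\mathbb F_2[t]/(t^m+t^{m/2}+1)$, where $m$ is the least number of the form $2\cdot3^j$ with $2^m\ge32H\ell^2$. This is a field. Define
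$$\mathrm{eq}(z,x)=\prod_i\big(z_ix_i+(1-z_i)(1-x_i)\big),\qquad\tilde V_h(z)=\sum_{x\in\{0,1\}^k}\mathrm{eq}(z,x)V_h(x),$$
$$\phi(g)=\prod_{o=\mathrm{NAND}(i,j)}\big(g_o(1-g_ig_j)+(1-g_o)g_ig_j\big).$$
On Boolean vectors, $\phi$ is the indicator of consistent wire values. Hence
$$\tilde V_{h+1}(z)=\sum_{g\in\{0,1\}^\ell}\mathrm{eq}(z,\pi g)\,\phi(g)\,\big(1-\tilde V_h(\pi_0g)\tilde V_h(\pi_1g)\big),\tag{5.1}$$
and the summand has degree at most $3\ell$ in $g$.

The machine starts with the claim $\tilde V_H(x_0)=\sigma$. It reduces a claim $\tilde V_{h+1}(z)=a$ to a claim about $\tilde V_h$ as follows, rejecting if any check fails.

1. For $i=1,\dots,\ell$, the prover sends a polynomial $q_i$ of degree at most $3\ell$. It is meant to be the sum in (5.1) over $g_{i+1},\dots,g_\ell$, with $g_j=r_j$ for $j<i$ and $g_i$ free. The machine checks $q_i(0)+q_i(1)=a$, draws a uniform $r_i\in\mathbb F$, and replaces $a$ by $q_i(r_i)$.
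2. The prover sends a polynomial $q$ of degree at most $k$, meant to be $\lambda\mapsto\tilde V_h((1-\lambda)\pi_0r+\lambda\pi_1r)$. The machine checks $a=\mathrm{eq}(z,\pi r)\phi(r)(1-q(0)q(1))$. It draws a uniform $\lambda$ and continues with the claim that $\tilde V_h$ equals $q(\lambda)$ at the corresponding point.

The last claim is checked directly, since $\tilde V_0(z)=z_1$.

If the initial claim is true, the intended polynomials pass every check. If the current claim is false, the prover passes the next check only by sending a polynomial different from the intended one. The claim then remains false unless the random point is a root of their difference. A false initial claim is therefore accepted with probability at most $H(3\ell^2+k)/|\mathbb F|\le1/8$. Each of the $H$ reductions takes polynomial time and reuses the same space. $\square$

### 5.2. Replacing chance by the controller

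**Definition 5.3.** Consider a protocol of length $J$, and let $0<\tau\le1/(16(J+2))$. A *$\tau$-monitor* is a constraint game with distinguished opponent bits $c,b,r$ and a controller variable $\alpha$, having properties (M1) and (M2) below. Given a play, put $C(t)=C_0$ if $t=0$ or $r(t)=1$, and $C(t)=\mathrm{next}(C(t-1),c(t),b(t))$ otherwise. A round with $r=1$ is a *restart*.

- **(M1)** The controller has a $0$-winning strategy under which $\alpha(t)=0$ whenever $C(t)$ is not accepting.
- **(M2)** The opponent has a rule for choosing its other bits from the bits $c,b$ played since the last restart, with the following property. Call a restart at any time, followed by $J$ rounds with $r=0$, an *honest run* if all these rounds follow the rule. If an honest run ends in an accepting configuration and has no violation exceeding $\tau$, then $\alpha\ge15/16$ in its last round.

Given a monitor and a rational $\theta\in[0,1]$, add controller variables $p_0,p_1$, write $p=(p_0+p_1)/2$, and impose
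$$p'\le p_0+c'+r',\qquad p'\le p_1+(1-c')+r',\tag{5.2}$$
$$p'\le\theta+(1-r'),\qquad p'\ge\alpha'.\tag{5.3}$$
We call the result the *betting game*. Informally, $p_c$ is the controller's upper bound on the acceptance probability if the next coin is $c$.

**Lemma 5.4.**

(a) If $\mathrm{val}(C_0)\le\theta$, the betting game is $0$-winnable.

(b) Under a $\tau$-winning strategy, every round of an honest run except the last satisfies $p_c\ge\mathrm{val}_c(C)-1/8$ for $c=0,1$. In particular, $\tau$-winnability implies $\mathrm{val}(C_0)\le\theta+3/16$.

*Proof.* (a) Follow (M1) and choose $p_c(t)=\mathrm{val}_c(C(t))$, so that $p(t)=\mathrm{val}(C(t))$. If $r'=0$, the inequality in (5.2) selected by $c'$ follows from the definition of $\mathrm{val}_{c'}$. In all other cases its right side is at least $1$. The first inequality in (5.3) follows from $\mathrm{val}(C_0)\le\theta$. The second holds because $\alpha'>0$ only at accepting configurations, where $p'=1$.

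(b) Number the rounds of the run $0,\dots,J$. We prove by backward induction, for all choices of $c,b$, that
$$p(t)\ge\mathrm{val}(C(t))-\tfrac1{16}-(J-t+1)\tau.$$
For $t=J$ this is trivial after rejection, and follows from (M2) and (5.3) after acceptance. For $t<J$, the opponent may continue with either coin $c$ and a bit $b$ attaining $\mathrm{val}_c(C(t))$. For that continuation, (5.2) gives
$$p_c(t)\ge p(t+1)-\tau\ge\mathrm{val}_c(C(t))-\tfrac1{16}-(J-t+1)\tau.$$
Both $p_0(t)$ and $p_1(t)$ are fixed before this choice, so both bounds hold. Averaging them completes the induction. The conclusions follow from $(J+1)\tau\le1/16$ and $p(0)\le\theta+\tau$. $\square$

### 5.3. Construction of monitors

The first monitor keeps $1/\tau$ polynomial in $J$ and $L$. The opponent declares the whole configuration anew in each round, so numerical errors do not accumulate on the tape.

**Lemma 5.5.** A machine protocol has a $\tau$-monitor with $1/\tau=O(JL)$ whose betting game is banded, has bounded width, and is constructible in time $\mathrm{poly}(L,\log J)$.

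*Proof.* At position $i\in\{1,\dots,L\}$, the opponent has a fixed-length binary code for cell $i$ and bits $c_i,b_i,r_i$. The distinguished bits are those at position $L$. One bit $a$ in the code of cell $L$ indicates the accepting state. Consider the following conditions on $(w,w')$:

- The bits $c_i',b_i',r_i'$ agree with those at adjacent positions.
- If $r_i'=1$, the new cell $i$ is cell $i$ of $C_0$.
- If $r_i'=0$, the new cell $i$ follows from the old cells $i-1,i,i+1$ and $(c_i',b_i')$ by the machine's local rule, extended arbitrarily to unused codes.

Express these conditions by $m=O(L)$ clauses of bounded size, ordered by position. The opponent is free to violate them. Add controller variables $e_1,\dots,e_m,\beta,\alpha$, put $e_0=0$, and impose
$$e_j'\le e_{j-1}'+1-l\quad\text{for every literal $l$ of clause $j$},$$
$$\beta'\le e_m'+\beta,\qquad\beta'\le e_m'+1-r',\qquad\alpha'\ge a'-\beta'.$$
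Here a literal is read as a variable or as one minus a variable. Place $e_j$ with its clause, and place $\beta,\alpha,p_0,p_1$ at position $L$. The resulting game is banded and has bounded width.

For (M1), start from the code of $C_0$ with $\beta=\alpha=0$. Set $e_j=1$ exactly when one of the first $j$ clauses fails in the current round. Set $\beta=1$ exactly when some clause has failed in or after the latest restart, counting the start of the play as a restart. Set these variables to $0$ otherwise, and put $\alpha=\max(0,a-\beta)$. All constraints hold. If $\beta(t)=0$, the declared tape is $C(t)$, so $\alpha(t)>0$ implies acceptance.

For (M2), the opponent declares the true configurations and consistent copies of $c,b,r$. Every clause then has a true literal, so $e_m\le m\tau$ in every round. At the end of the run, $\beta\le(J+1)(m+1)\tau$. Acceptance gives $\alpha\ge1-\beta-\tau$, so $\tau=1/(16(J+2)(m+2))$ suffices. $\square$

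The second monitor trades precision for dimension. The *slowed version* of a machine protocol inserts $L$ idle steps before each step. It has the same value, and we give it the length $J'=(J+1)(L+1)$.

**Lemma 5.6.** The slowed version of a machine protocol has a $\tau$-monitor with $1/\tau=J\,2^{O(L)}$ whose betting game has boundedly many variables, has bounded width, and is constructible in time $\mathrm{poly}(L,\log J)$.

*Proof.* Identify the possible cell contents with the digits $1,\dots,Q-2$, and put $\mathrm{num}(d_1\cdots d_n)=\sum d_iQ^{-i}$. After padding with zeros, a word of length $L$ differs from any other word within the first $L+1$ digits. Their numbers therefore differ by at least
$$Q^{-(L+1)}\Big(1-\frac{Q-2}{Q-1}\Big)\ge Q^{-(L+2)}.$$
Put $\kappa=Q^{-2(L+2)}$.

In a round with $r=0$, the opponent's other bits encode either an *end letter* or a *data letter*, which is a five-tuple of digits. A *block* is a sequence of data letters followed by an end letter. It is *correct* if its first track lists the current configuration and its other four tracks list the successors for the four pairs $(c,b)$. A fixed finite automaton checks the local rule between the tracks, and records whether the first track contains the accepting state.

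Consider the vector $\zeta$ consisting of the constant $1$, the indicator vector of the automaton's state, and numbers $X,Y,(Y_{cb}),\lambda$. Each move of the opponent acts linearly on $\zeta$:

- A restart sets $X=\mathrm{num}(C_0)$, $Y=Y_{cb}=0$ and $\lambda=1/Q$, and resets the automaton.
- A data letter adds $\lambda$ times its five digits to $Y$ and the $Y_{cb}$, divides $\lambda$ by $Q$, and advances the automaton.
- An end letter sets $X=Y_{cb}$ for the current bits $(c,b)$, and resets everything else as a restart does.

Hence each move also acts linearly on $Z=\zeta\otimes\zeta$, with bounded coefficients. The entries of $Z$ lie in $[0,1]$. There are linear forms $\mathrm{acc}(Z)$, which indicates that the automaton has seen the accepting state, and
$$\mathrm{err}(Z)=(X-Y)^2+\mathbf 1[\text{the tracks read so far fail the automaton's check}].$$
Just before an end letter, $\mathrm{err}=0$ if all blocks since the restart are correct, and $\mathrm{err}\ge\kappa$ at the first incorrect block.

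The controller's variables are $\alpha,\beta$ and the entries of $Z$, except that the entry $1\cdot1$ is kept as a constant. For each move, require $Z'$ to be the corresponding linear image of $Z$. Require also $\beta'\le0$ at a restart, $\beta'\le\beta$ at a data letter, and
$$\kappa\beta'\le\kappa\beta+\mathrm{err}(Z),\qquad\alpha'\ge\mathrm{acc}(Z)-\beta'$$
at an end letter. To impose an inequality $F\le0$ only for the move $\sigma$, we write $F\le D_0h_\sigma(w')$. Here $h_\sigma$ is the Hamming distance to $\sigma$, which is affine on the cube, and the constant $D_0$ bounds $F$ there. The number of variables and the width are bounded.

For (M1), start from the restart values and follow $Z$ exactly. Set $\beta=1$ from the end of the first incorrect block until the next restart, and $\beta=0$ otherwise. Set $\alpha=1$ at end letters with $\mathrm{acc}=1$ and $\beta=0$, and $\alpha=0$ otherwise. All constraints hold. When $\alpha=1$, all blocks since the restart were correct and thus had $L$ data letters. Their end letters coincided with the non-idle steps, so $C(t)$ is accepting.

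For (M2), the opponent plays $J+1$ correct blocks. After the restart, the error in $Z$ is at most $\tau$. Each round multiplies it by at most a constant and adds at most $\tau$. The linear map of an end letter followed by a complete block depends only on the constant entry of $\zeta$. Its tensor square therefore annihilates all earlier errors in $Z$. Only errors from the last $O(L)$ rounds survive, and the total error is always at most $2^{O(L)}\tau$.

It follows that $\beta\le J'2^{O(L)}\tau$ throughout the run. The last block lists the halting configuration, so acceptance gives $\alpha\ge1-J'2^{O(L)}\tau$. We may take $\tau=2^{-c_0L}/J'$ for a sufficiently large constant $c_0$. $\square$

## 6. Complexity of Safety Controller Synthesis

### 6.1. Deciding safety

We first show that accuracy and horizon are interchangeable.

**Theorem 6.1.** There are polynomial-time reductions with the following properties.

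(a) An instance $\mathcal P$ of SAFE is mapped to a Boolean game of horizon at most $\mathrm{poly}(|\mathcal P|)/\eta$ whose outcome is an admissible answer.

(b) A Boolean game $\mathcal G$ of horizon $H$ is mapped to a tame cascade with $1/\eta\le H\,\mathrm{poly}(|\mathcal G|)$. If the outcome is $1$, then $S_{M+\eta}$ is safe. If it is $0$, then $S_M$ is not safe.

(c) The implications in (b) can also be achieved by a tame network of at most $N_0$ components with $\log(1/\eta)\le\mathrm{poly}(|\mathcal G|)$, where $N_0$ is an absolute constant.

*Proof.* Part (a) follows from Proposition 3.3 and the translation after Definition 2.4.

For (b), take the protocol of Lemma 5.2 with $\sigma=0$, the monitor of Lemma 5.5, and $\theta=1/2$. If the outcome is $1$, the protocol has value at most $1/8$, and the betting game is $0$-winnable by Lemma 5.4(a). If the outcome is $0$, the value is $1>\theta+3/16$, and the game is not $\tau$-winnable by Lemma 5.4(b). Now apply Lemma 4.2.

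For (c), use the slowed protocol and Lemma 5.6 in the same argument. $\square$

**Theorem 6.2.** There is $\eta_0>0$, depending only on $\gamma$, such that the following hold.

1. For $M=0$, SAFE is in P.
2. For each fixed $\eta$, SAFE is in coNP. For $\eta\le\eta_0$ it is coNP-complete, even for tame networks.
3. For $1/\eta$ given in unary, SAFE is PSPACE-complete, even for tame cascades. It is in P if the total state dimension is fixed.
4. For $\eta$ given in binary, SAFE is EXPTIME-complete, even for tame networks of at most $N_0$ components.

*Proof.* Alternating polynomial time is PSPACE and alternating polynomial space is EXPTIME [CKS81]. Parts 3 and 4 therefore follow from Proposition 3.3 and Theorem 6.1.

For part 1, the averages $(\bar x,\bar u)$ of $T$ steps of a safe trajectory satisfy $\|A\bar x+B\bar u-\bar x\|\le2/T$. By compactness, $S_0$ is safe exactly when $x=Ax+Bu$ has a solution in $\mathfrak S\times U$. This is a linear program.

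Membership in part 2 follows from Proposition 3.4. For hardness we use two published facts.

- There is a rational $\delta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses, even if each variable occurs five times [Fei98].
- For every $m$, one can construct in polynomial time a bounded-degree multigraph on $m$ vertices in which at least $\min(|X|,m-|X|)$ edges leave each vertex set $X$. Take the expanders in [Din07, Lemma 2.1] and repeat each edge a constant number of times.

Identify the $m$ clauses with the vertices of this graph. In each round, the opponent chooses an assignment. The controller chooses $e_j\in[0,1]$ for each clause and a flow in $[-1,1]$ on each edge, rescaled to a variable in $[0,1]$. The constraints are
$$e_j\le1-l\ \text{ for each literal $l$ of clause $j$},\qquad e_j+\mathrm{inflow}_j\ge\delta,$$
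where $\mathrm{inflow}_j$ is the net flow into $j$. This game has bounded width.

Suppose every assignment violates at least $\delta m$ clauses. Let $e$ indicate the violated clauses, and let $\bar e\ge\delta$ be its mean. The numbers $\bar e-e_j$ lie in $[-1,1]$ and sum to zero. Their sum over any $X$ is thus at most $\min(|X|,m-|X|)$. By the max-flow min-cut theorem, some admissible flow has these net inflows. Hence the game is $0$-winnable.

If the formula is satisfiable, the opponent plays a satisfying assignment. With tolerance $\tau$, this forces $e_j\le\tau$ for all $j$. Summing the flow constraints gives $\tau\ge\delta-\tau$, so the game is not $(\delta/3)$-winnable. Lemma 4.2 completes the reduction and provides $\eta_0$. $\square$

In particular, SAFE has an algorithm polynomial in $|\mathcal P|$ and $1/\eta$ if and only if P $=$ PSPACE. The next statement needs no hypothesis.

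**Corollary 6.3.** For no $a<1$ does a deterministic multitape Turing machine solve SAFE on tame cascades in time $\mathrm{poly}(|\mathcal P|)\,\eta^{-a}$.

*Proof.* Consider a multitape computation of $2^n$ steps. A statement giving the state and head positions at time $t$, or the content of one cell at time $t$, has $O(n)$ bits. If true, it follows from boundedly many such statements at time $t-1$. An alternating machine guesses these statements and checks one chosen universally. It uses space $\mathrm{poly}(n)$ and time $2^n\mathrm{poly}(n)$.

Theorem 6.1(b) gives an instance of size $\mathrm{poly}(n)$ with $1/\eta\le2^n\mathrm{poly}(n)$. Taking $a>0$ without loss of generality, the supposed algorithm would put $\mathrm{TIME}(2^n)$ inside $\mathrm{TIME}(2^{an}\mathrm{poly}(n))$. This contradicts the time hierarchy theorem. $\square$

### 6.2. Implementing controllers

A *digital controller* is a Boolean circuit with memory bits. At each step it reads finitely many leading binary digits of each state coordinate and outputs a rational input in $U$, encoded in binary. Its size includes its input and output wires. It is *safe* if, from some initial state and memory, every trajectory stays in $\mathfrak S$.

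**Theorem 6.4.** For each $n$, one can construct in time $\mathrm{poly}(n)$ a tame cascade with parameters $M,\eta$ such that $1/\eta\le\mathrm{poly}(n)$ and $S_{M+\eta}$ is safe. If the corresponding systems $S_M$ have safe digital controllers of size $\mathrm{poly}(n)$, then PSPACE $\subseteq$ P/poly.

*Proof.* Fix a PSPACE-complete language. For a word $\psi$ of length $n$, let $\mathcal G_\psi$ be a Boolean game of polynomial size and horizon whose outcome $\sigma_\psi$ is the membership bit. Consider the following machine protocol. It reads $\psi$ from the prover and constructs $\mathcal G_\psi$, ignoring all coins. From the resulting configuration $C_\psi$ it tosses a coin $\sigma$, and then runs Lemma 5.2 on $(\mathcal G_\psi,\sigma)$.

The value of this protocol is at most $(1+1/8)/2=9/16$. Lemmas 5.5, 5.4(a) and 4.2, with $\theta=9/16$, give the required cascade.

By the proof of Lemma 4.2, a safe controller for $S_M$ induces a $\tau$-winning strategy, and $p_0,p_1$ can be read from its inputs. Given $\psi$, play an honest run up to $C_\psi$, always choosing the coin $c$ with the smaller $p_c$. By (5.2) and (5.3), at $C_\psi$ we have
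$$p\le\theta+(J+1)\tau\le5/8,$$
so $p_0+p_1\le5/4$. Lemma 5.4(b) gives $p_{\sigma_\psi}\ge7/8$, and hence $p_{1-\sigma_\psi}\le3/8$. Comparing $p_0$ with $p_1$ therefore decides membership.

This run can be simulated by a circuit of polynomial size. After five steps with fixed Boolean opponent moves, the network state is rational and has polynomial bit length. Hardwire that state and the controller's memory. Later states also have polynomial bit length, because each depends only on the last five inputs and opponent moves. Unrolling the polynomially many steps gives the circuit. $\square$

**Remark 6.5.** No component in Lemma 4.2 reads its own state, and each can reach its safe interval when its internal input is chosen freely. The local stage of bottom-up synthesis thus removes no safe state from these networks. Moreover, a tame $S_M$ has the classical form $x^+=Ax+u+w$ with box constraints on $x,u,w$. Deciding whether such a system has a nonempty robust controlled invariant set is therefore EXPTIME-hard.

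**Remark 6.6.** These are worst-case results, and we have not optimized $N_0$. The construction for fixed $\eta$ uses expanders, and we do not claim it for cascades. All constructions use two-sided safe intervals, so they do not apply to monotone systems with lower-closed specifications.

## 7. Conclusion

For discrete-time linear networks with box constraints and safe sets in the unit cube, convexity reduces safety at accuracy $\eta$ to a game of $O(1/\eta)$ rounds. Up to polynomial factors it gives nothing more, since weakly coupled linear cascades can represent every Boolean game of that horizon. Unless P $=$ PSPACE, no sound method, compositional or otherwise, is both complete up to $\eta$ and polynomial in the input length and $1/\eta$. Two natural next questions are the smallest dimension at which EXPTIME-hardness appears, and the complexity of approximating the largest tolerable mismatch within a constant factor.
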